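# Dimension-Free Global Optimization over Finite Parametric Classes: A Staircase in the Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

We study noisy global optimization when the unknown function lies in a known finite parametric class of unrestricted dimension. The model is bounded, $G$-Lipschitz and smooth in its parameter. Its squared loss has local quadratic growth with modulus $\mu$ and is bounded away from zero elsewhere in the class, but only under the exploration distribution. Exploring first then gives regret $\tilde O(T^{2/3})$, whereas the dimension-free $\tilde O(\sqrt T)$ guarantee of GO-UCB needs growth under every query distribution.

We show that the optimal exponent is a step function of the condition number $\kappa=2G^2/\mu$. Fix $\kappa\ge1$, the other regularity constants and the Gaussian noise level. Over classes of size at most $N$, where $T\le N\le e^{\sqrt T}$, the minimax regret is
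$$T^{\,2\lceil\kappa\rceil/(3\lceil\kappa\rceil+1)}$$
up to a factor $O(\log T)$. The exponents are $1/2,\ 4/7,\ 3/5,\ 8/13,\dots$ and increase to $2/3$. The lower bound holds for affine models. The upper bound uses an optimistic algorithm that enumerates the class.

## 1. Introduction

A learner wants to maximize an unknown function $f:\mathcal X\to\mathbb R$, whose optimal value is
$$f^*=\max_{x\in\mathcal X}f(x).\tag{1}$$
In round $t$ it queries $x_t$ and sees
$$y_t=f(x_t)+\epsilon_t,\qquad \epsilon_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\sigma^2).\tag{2}$$
Its cumulative regret is $R_T=\sum_{t=1}^T(f^*-f(x_t))$. It knows that $f(x)=f_x(w^*)$ for some $w^*$ in a finite set $\mathcal W\subset\mathbb R^{d_w}$.

Liu and Wang (2022) analyze two algorithms for this problem. Both start with a phase of uniform queries. The exploration-first algorithm then commits to the maximum likelihood estimate (MLE) and has regret $\tilde O(T^{2/3})$. GO-UCB adds a gradient bonus and has regret $\tilde O(\sqrt T)$. Neither bound involves $d_w$. The class enters through $\log|\mathcal W|$ and regularity constants, chiefly a Lipschitz constant $G$ and a growth modulus $\mu$.

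The two analyses use growth differently. The first needs it only under the uniform distribution. The second needs it under the query distribution of every round. Given the past, an active query is a single point, so that point alone must separate $w^*$ from every other parameter. The later version of their work (Liu and Wang, 2023) removes this requirement, and its bound becomes $\tilde O(d_w^2\sqrt T/\mu)$. This leads to our question:

*If growth holds only under the exploration distribution, what is the best regret that does not depend on the dimension?*

One might expect the answer to be $\sqrt T$ or $T^{2/3}$, multiplied by a function of $\kappa=2G^2/\mu$. In fact $\kappa$ determines the exponent. For an integer $m\geq 1$, write
$$\theta_m=\frac{2m}{3m+1}.\tag{3}$$
The optimal exponent is $\theta_{\lceil\kappa\rceil}$:

| $\kappa$ | $1$ | $(1,2]$ | $(2,3]$ | $(3,4]$ | $\to\infty$ |
|---|---|---|---|---|---|
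| exponent | $1/2$ | $4/7$ | $3/5$ | $8/13$ | $\to2/3$ |

The steps come from a trace bound. The second moment matrix of the gradients has trace at most $G^2$, so at most $\lceil\kappa\rceil-1$ of its eigenvalues exceed $\mu/2$. Only movement along these directions leaves slack in the growth condition. The class can use that slack to bend into arbitrarily many other directions that uniform queries barely see. The problem then resembles a Lipschitz bandit in $\lceil\kappa\rceil-1$ dimensions, on a domain that shrinks as the learner explores.

Under the assumptions of Section 2, our contributions are: (1) We give an algorithm, Level-UCB, with regret $\tilde O(T^{\theta_{\lceil\kappa\rceil}})$ in every dimension. For each fixed $\kappa\geq1$ this improves polynomially on $T^{2/3}$, the best dimension-free bound we know of in this setting. (2) We prove a matching lower bound with affine models. In particular, dimension-free $\tilde O(\sqrt T)$ regret is impossible for every $\kappa>1$. (3) We show that $\log|\mathcal W|$ need only enter additively, and that no algorithm attains the optimal exponents for all $\kappa$ at once. (4) We show that smoothness is needed: if its constant may grow like $T^{1/3}$, the exponent is $2/3$ for every $\kappa>2$.

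## 2. Preliminaries

### 2.1 Notations

The norm $\|\cdot\|$ is Euclidean, gradients are taken in $w$, and $(u)_+=\max\{u,0\}$. The exploration distribution is $\mathcal U$. It is arbitrary in the upper bounds and uniform on $[0,1]$ in the lower bounds. Maxima over $\mathcal X$ are assumed to be attained. Define
$$D(w,w')^2=\mathbb E_{x\sim\mathcal U}(f_x(w)-f_x(w'))^2,\qquad \Delta_t(w)=f_{x_t}(w)-f_{x_t}(w^*).$$
Thus $D$ is a pseudometric, and $D(w,w^*)^2$ is the excess squared loss under $\mathcal U$. Let $L_t(w)=\sum_{s<t}(f_{x_s}(w)-y_s)^2$. The MLE $\hat w_t$ minimizes $L_t$ over $\mathcal W$. We write $\mathbb P_w,\mathbb E_w$ when the true parameter is $w$. The notation $\tilde O$ hides powers of $\log T$, $\log|\mathcal W|$ and $\log(1/\delta)$.

### 2.2 Assumptions

**Assumption 1 (Parameter class)** *The learner knows $\mathcal U$, the model $f_x(\cdot)$ and the finite set $\mathcal W$. The true parameter $w^*$ belongs to $\mathcal W$.*

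**Assumption 2 (Objective function)** *Each $f_x$ maps $\mathcal W$ into $[0,F]$. On an open convex set containing $\mathcal W$, it is differentiable, $\|\nabla f_x\|\le G$, and $\nabla f_x$ is $C$-Lipschitz.*

**Assumption 3 (Loss function)** *For constants $\mu,\tau>0$,*
$$\min\Big\{\frac\mu2\|w-w^*\|^2,\ \tau^2\Big\}\le D(w,w^*)^2\qquad\forall w\in\mathcal W.\tag{4}$$

The condition number $\kappa=2G^2/\mu$ does not change when $f$ or $w$ is rescaled. **From now on we rescale so that $F=G=1$**, and hence $\mu/2=1/\kappa$.

**Remark 4** *The growth inequality of Liu and Wang (2022) has $\frac\alpha2\|w-w^*\|^\gamma$ in place of $\tau^2$. For $0<\gamma<2$, that inequality under $\mathcal U$ implies (4) with $\tau^2=\frac\mu2(\alpha/\mu)^{2/(2-\gamma)}$. Our hard instances satisfy it under $\mathcal U$ for all $\alpha,\gamma$. We do not assume self-concordance.*

*It matters that (4) is required only on $\mathcal W$. Strong convexity in every ambient direction would force $d_w\le\kappa$, by the trace bound.*

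Let $\mathfrak R_T(\kappa,C,N)$ be the supremum of $\inf_{\text{algorithms}}\max_{w^*}\mathbb E_{w^*}R_T$ over all models that satisfy Assumptions 1 and 2 with $|\mathcal W|\le N$, in any dimension. The maximum is over the $w^*$ that satisfy Assumption 3. The constants $\sigma,\tau>0$ are fixed.

## 3. Main Results

We first localize $w^*$ and describe the shape of the parameters that remain. We then state the algorithm and the regret bounds. Proofs are in Appendices C and D.

### 3.1 MLE Guarantee and Local Geometry

For $\delta\in(0,1)$ and an exploration length $n$, set
$$\iota=\log(2|\mathcal W|/\delta),\qquad \beta=(16\sigma^2+2)\iota,\qquad \rho=\sqrt{\beta/n}.\tag{5}$$
Note that $\beta>1$. Call $w$ *plausible at time $t$* if $L_t(w)\le L_t(\hat w_t)+4\sigma^2\iota$.

**Lemma 5 (MLE lemma)** *Suppose Assumptions 1 and 2 hold and the first $n$ queries are independent draws from $\mathcal U$. There is an event $\mathcal E$ of probability at least $1-\delta$ on which:*

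1. *$D(\hat w_{n+1},w^*)\le\rho$;*
2. *$w^*$ is plausible at all times;*
3. *every $w$ that is plausible at time $t$ satisfies $\sum_{s<t}\Delta_s(w)^2\le\beta$.*

The next theorem is the main structural fact. It splits a well-conditioned set into few cells, on each of which the whole model is nearly affine in one scalar.

**Theorem 6 (Tube cover)** *Suppose Assumptions 1 and 2 hold. Let $m\ge1$ be an integer and $0<\rho\le1$. Let $S\subset\mathcal W$ satisfy $D(w,w')\le2\rho$ and*
$$\|w-w'\|^2\le m\,D(w,w')^2\tag{6}$$
*for all $w,w'\in S$. Then there are a map $z:S\to\mathbb R$, whose range has diameter at most $2\sqrt m\rho$, and a partition of $S$ into at most $\rho^{-1+1/m}$ cells, with the following property. For each cell and each $x\in\mathcal X$, some $1$-Lipschitz affine function $a:\mathbb R\to\mathbb R$ satisfies*
$$|f_x(w)-a(z(w))|\le\eta_m:=13(1+C)m^2\rho^{1+1/m}\quad\text{for all $w$ in the cell.}\tag{7}$$

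**Remark 7** *The cells are thin tubes along the $m$-th eigenvector of the gradient second moment matrix. At $\kappa=m$, the set $S$ may fill $m$ dimensions, so a cover by balls would be too large. Tubes discretize only $m-1$ dimensions. This is why an integer value of $\kappa$ belongs to the lower step.*

### 3.2 Our Algorithm

Level-UCB assigns each surviving parameter an integer level, which is its own condition number rounded up. It then acts optimistically, after subtracting a penalty that increases with the level.

**Algorithm 1** Level-UCB

**Input:** horizon $T$, exploration length $n$, confidence $\delta$, constants $\sigma$ and $C$.

**Phase I (Passive query):**

1. Query $x_1,\dots,x_n\sim\mathcal U$ independently.
2. Set $\mathcal V=\{w\in\mathcal W:D(w,\hat w_{n+1})\le\rho\}$.
3. For $w\in\mathcal V$, let $\mathrm{lev}(w)$ be the least integer $j\ge1$ such that $\|w-w'\|^2\le jD(w,w')^2$ for all $w'\in\mathcal V$. If there is none, set $\mathrm{lev}(w)=\infty$.

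**Phase II (Active query):** for $t=n+1,\dots,T$:

1. Let $\mathcal V_t$ consist of the members of $\mathcal V$ that have finite level and are plausible at time $t$.
2. Choose $(x_t,w_t)\in\mathcal X\times\mathcal V_t$ to maximize $f_x(w)-8\eta_{\mathrm{lev}(w)}$. If $\mathcal V_t$ is empty, choose any $x_t$.
3. Query $x_t$ and observe $y_t$.

### 3.3 Regret Analysis

**Theorem 8 (Cumulative regret of Level-UCB)** *Suppose Assumptions 1–3 hold, and let $m=\lceil\kappa\rceil$. Let $n\le T$ be large enough that $\rho\le1$ and $2\rho<\tau$. With probability at least $1-\delta$,*
$$R_T\le n(1+2\log n)+104(1+C)m^2\,T\Big(\frac\beta n\Big)^{\frac{m+1}{2m}}.\tag{8}$$

**Remark 9 (Choice of $n$)** *Taking $n=\lceil T^{\theta_m}\rceil$ gives $R_T=\tilde O(T^{\theta_m})$. The algorithm uses $\kappa$ only through this choice. By Lemma 5, exploration-first has regret at most $n+2T\sqrt{\kappa\beta/n}$. Phase II thus improves the power of $\beta/n$ from $\frac12$ to $\frac12+\frac1{2m}$.*

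The lower bound has the same form as (8). It allows one parameter to be better conditioned than the others.

**Theorem 10 (Lower bound)** *Let $1<\kappa_0\le\kappa$ and $m=\lceil\kappa\rceil$, and suppose*
$$\frac1{\kappa_0}+\frac{m-2}{\kappa}<1.\tag{9}$$
*This always holds when $\kappa_0=\kappa$. There is $c=c(\kappa_0,\kappa,\sigma)\in(0,1]$ such that, whenever $1\le B\le cT^{\theta_m}$, some model that is affine in $w$ has the following properties.*

1. *Assumptions 1 and 2 hold with $C=0$, and $\max\{|\mathcal W|,d_w\}\le2^m\sqrt B$.*
2. *For every $\tau$, Assumption 3 holds with condition number $\kappa$ at every parameter, and with $\kappa_0$ at one parameter $w_0$.*
3. *Every algorithm with $\mathbb E_{w_0}R_T\le B$ has $\max_{w\in\mathcal W}\mathbb E_wR_T\ge cTB^{-\frac{m+1}{2m}}$.*

**Theorem 11 (Minimax regret)** *Fix $\kappa\ge1$, $C\ge0$ and $\sigma,\tau>0$, and let $m=\lceil\kappa\rceil$. There are positive constants $c_1,c_2,T_0$, depending only on these quantities, such that for all $N\ge T\ge T_0$,*
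$$c_1T^{\theta_m}\ \le\ \mathfrak R_T(\kappa,C,N)\ \le\ c_2\big(T^{\theta_m}\log T+\log N\big).\tag{10}$$

The remaining case $\kappa<1$ is degenerate. Since $D(w,w^*)\le\|w-w^*\|$, condition (4) then forces $D(w,w^*)\ge\tau$ for all $w\ne w^*$. By Lemma 5, exploration-first has expected regret $O(\log(NT))$.

**Remark 12 (Unknown condition number)** *For $m\ge3$, condition (9) holds with $\kappa_0=m-1$ and $\kappa=m$. So the optimal exponent on one step excludes the optimal exponent on the next. For example, a guarantee of $\tilde O(T^{4/7})$ at condition number $2$ forces regret $T^{13/21}$, up to logarithms, at condition number $3$. This exceeds $T^{3/5}$. Level-UCB with $n=\lceil T^{4/7}\rceil$ attains both $4/7$ and $13/21$.*

The constant $C$ does not affect the exponent in (10), but a bound on it is needed.

**Theorem 13 (Large curvature)** *For every $\kappa>2$ there is $c=c(\kappa,\sigma)>0$ such that $\mathfrak R_T(\kappa,\,T^{1/3}/c,\,T)\ge cT^{2/3}$ for all large $T$.*

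Exploration-first does not use smoothness, so it matches this bound up to logarithms.

## 4. Hard Instances

We now describe the models behind Theorems 10 and 13. Cut $\mathcal X=[0,1]$ into finitely many intervals, on each of which $f_x$ does not depend on $x$. Treat each interval as one query, whose $\mathcal U$-mass is its length.

Both models have parameters $w_0,\dots,w_K$ and follow one template, with $0<h\le1/2$ and $0<\nu\le1/4$:

- A *safe query* has value $\frac12+\frac h2$ under every parameter.
- For $1\le j\le K$, *candidate $j$* has value $\frac12+h$ under $w_j$ and $\frac12$ under all other parameters.
- Every remaining query is a *probe*, with values in $[0,\nu]$.

Probes supply the growth condition, but each costs constant regret. The mass not assigned to probes is shared equally by the other queries.

**The affine model.** Let $k=m-1$ and $K=q^k$ for an integer $q\geq1$. Enumerate the grid
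$$\{u_1,\dots,u_K\}=(\omega,0,\dots,0)+\xi\{0,\dots,q-1\}^k\subset\mathbb R^k,$$
where $\xi,\omega>0$. With $e_j$ denoting a standard basis vector, put
$$w_0=0,\qquad w_j=(u_j,he_j)\in\mathbb R^k\times\mathbb R^K.\tag{11}$$
At $w=(u,v)$, candidate $j$ has value $\frac12+v^{(j)}$, and probe $i\in\{1,\dots,k\}$ has value $u^{(i)}$. Growth will hold if each probe has mass slightly above $1/\kappa$. There is room for $k$ such probes exactly when $k<\kappa$.

**The curved model.** Let $w_j=he_j\in\mathbb R^{K+1}$ for $0\le j\le K$. Candidate $j$ has value $\frac12+w^{(j)}$. For $\zeta\in(0,1)$, let $\psi(u)=\sqrt{\|u\|^2+\zeta^2h^2}$. Each $A\subset\{0,\dots,K\}$ defines a probe
$$f_A(w)=h+\frac{\psi(w_A)-\psi(w_{A^c})}{\sqrt2},\tag{12}$$
where $w_A$ is the restriction of $w$ to $A$. The probes share mass $1-\zeta$ equally.

## 5. Discussion

The rates $\sqrt T$ and $T^{2/3}$ are the first step and the limit of an infinite staircase. Our results are statistical: Level-UCB enumerates $\mathcal W$ and evaluates $D$, and we do not know whether an MLE oracle alone can attain the same rates efficiently. The factor $\log T$ in (10) also remains open. Appendix A reviews related work, and Appendix E shows why the gradient bonus does not attain these rates.

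## Appendix A. Related Work

The setting, the two-phase design and the exploration-first bound are due to Liu and Wang (2022). Our lower bound is consistent with both versions of their work. The first assumes growth in every round, which our instances violate. The bound in the second depends on $d_w$, which is polynomial in $T$ in our instances.

The closest dimension-free minimax result is that of Hao et al. (2020). They obtain the rate $T^{2/3}$ for high-dimensional sparse linear bandits with a well-conditioned exploration distribution. Their features are bounded in $\ell_\infty$, so there is no dimension-free trace bound. Their use of costly but informative actions is the model for our probes, and Theorem 13 is close in spirit to their lower bound.

Finite partial monitoring games have only the exponents $0$, $1/2$, $2/3$ and $1$ (Bartók et al., 2014). Lattimore (2022) constructs more general games with intermediate exponents, including $4/7$. Those results do not concern parametric growth conditions.

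Several of our tools are standard. Lemma 5 is the usual least-squares confidence argument (see Foster and Rakhlin, 2023). Lemma 17 adapts the eluder counting of Russo and Van Roy (2013) to approximately affine functions of one variable. Subtracting a penalty from an optimistic index, and using a safe action to prove a trade-off, follow Lattimore (2015). Hadiji (2019) and Zhu and Nowak (2022) prove related costs of adaptation. Hiding one good action on a grid comes from Lipschitz bandits (Kleinberg, 2004; Bubeck et al., 2011). It is classical that a cone condition makes a set a Lipschitz graph (Mattila, 1995).

To our knowledge, the dependence of the regret exponent on $\lceil\kappa\rceil$ is new, as is the tube cover that settles the integer values.

## Appendix B. Auxiliary Lemmas

We use three textbook facts; see Lattimore and Szepesvári (2020).

**Lemma 14 (Ville's inequality)** *If $(Z_t)$ is a nonnegative martingale that starts at $1$, then $\mathbb P(\sup_tZ_t\ge b)\le1/b$ for every $b>0$.*

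**Lemma 15 (Packing)** *An $\varepsilon$-separated subset of a ball of radius $r$ in $\mathbb R^k$ has at most $(1+2r/\varepsilon)^k$ points.*

**Lemma 16 (Change of measure)** *For any algorithm run for $T$ rounds,*
$$\mathrm{KL}(\mathbb P_w,\mathbb P_{w'})=\frac1{2\sigma^2}\,\mathbb E_w\sum_{t=1}^T(f_{x_t}(w)-f_{x_t}(w'))^2,\qquad \mathrm{TV}(\mathbb P_w,\mathbb P_{w'})\le\sqrt{\mathrm{KL}(\mathbb P_w,\mathbb P_{w'})/2}.$$

## Appendix C. Intermediate Results

Let $S_j=\{w\in\mathcal V:\mathrm{lev}(w)=j\}$. When $\rho\le1$, this set satisfies the hypotheses of Theorem 6 with $m=j$. Fix the partition given by that theorem. It is used only in the analysis.

**Lemma 17 (Cost of one cell)** *Suppose Assumptions 1 and 2 hold and $\rho\le1$. Let $I$ be the set of Phase II rounds in which $w_t$ lies in a given cell of $S_j$. On $\mathcal E$,*
$$\sum_{t\in I}\big(\Delta_t(w_t)-8\eta_j\big)_+\le\frac{65\beta\log_2n}{8\eta_j}.$$

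**Proof** Since $\Delta_t\le1$, we may assume $8\eta_j<1$. Fix $u\in[8\eta_j,1]$ and let $I_u=\{t\in I:\Delta_t(w_t)>u\}$.

Say that two rounds $s<t$ in $I_u$ *conflict* if $|\Delta_s(w_t)|>u/8$. By Lemma 5, each $t$ conflicts with at most $64\beta/u^2$ earlier rounds. Greedy coloring in time order therefore splits $I_u$ into at most $1+64\beta/u^2\le65\beta/u^2$ classes with no internal conflict.

Let $t_1<\dots<t_q$ be one class, and put $z_i=z(w_{t_i})$. Let $a_i$ be the affine function in (7) for the query $x_{t_i}$, minus the constant $f_{x_{t_i}}(w^*)$. Then $|\Delta_{t_i}(w)-a_i(z(w))|\le u/8$ on the cell, so
$$a_i(z_i)>7u/8,\qquad |a_i(z_l)|\le u/4\quad\text{for all }l>i.$$
Let $d_i$ be the diameter of $\{z_i,\dots,z_q\}$, and let $b_i\le1$ be the absolute slope of $a_i$. For $i<q$, the values $a_i(z_l)$ with $l>i$ have diameter at most $u/2$, and $a_i(z_i)$ exceeds all of them by more than $u/2$. Hence
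$$b_id_{i+1}\le u/2,\qquad b_id_i\ge b_id_{i+1}+u/2.$$
This gives $d_i\ge2d_{i+1}$ and $d_i\ge u/2$ for $i<q$.

If $q\ge2$, then $2^{q-3}u\le d_1\le2\sqrt j\rho$. Therefore $2^q\le2\sqrt j\rho/\eta_j\le1/\rho\le n$. Also $n\ge\beta>1$, so $q\le\log_2n$ holds when $q=1$ as well.

We have shown $|I_u|\le65\beta u^{-2}\log_2n$. The sum in the statement equals $\int_{8\eta_j}^1|I_u|\,du$, which gives the claim. ■

**Lemma 18 (Small nets)** *Suppose Assumptions 1 and 2 hold, and let $b_m=\frac12(m^{-1/2}-(m+1)^{-1/2})$. Let $S\subset\mathcal W$ be nonempty, satisfy (6) for all pairs, and have diameter $r\le b_m/(1+C)$. For every $\varepsilon>0$, the set $S$ contains an $\varepsilon$-net of size at most $(1+2/(b_m\varepsilon))^m$.*

**Proof** Fix $\bar w\in S$, and set $g_x=\nabla f_x(\bar w)$ and $\Sigma=\mathbb E_{\mathcal U}\,g_xg_x^\top$. Add zero coordinates if needed, so that $d_w>m$. Since $\operatorname{tr}\Sigma\le1$, the $i$-th largest eigenvalue of $\Sigma$ is at most $1/i$. Let $\Pi$ project onto the first $m$ eigenvectors.

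Take $w,w'\in S$ and $v=w-w'$. On the segment between them, $\nabla f_x$ differs from $g_x$ by at most $Cr\le b_m$. Hence
$$\frac{\|v\|}{\sqrt m}\le D(w,w')\le\sqrt{v^\top\Sigma v}+b_m\|v\|\le\|\Pi v\|+\frac{\|v\|}{\sqrt{m+1}}+b_m\|v\|.$$
Thus $\|\Pi v\|\ge b_m\|v\|$. A maximal $\varepsilon$-separated subset of $S$ is an $\varepsilon$-net. Its image under $\Pi$ is $b_m\varepsilon$-separated and lies in a ball of radius $1$. Lemma 15 gives the size bound. ■

**Lemma 19 (Hidden candidate)** *Consider a model that follows the template of Section 4. Suppose*
$$16B\le hT,\qquad 2B\nu^2+Bh/K\le\sigma^2/8.\tag{13}$$
*Every algorithm with $\mathbb E_{w_0}R_T\le B$ has $\mathbb E_{w_j}R_T\ge hT/8$ for some $j\geq1$.*

**Proof** Under $w_0$, a probe costs at least $1/4$ and a candidate costs $h/2$. So the expected number of probes is at most $4B$. For some $j$, the number $M_j$ of queries to candidate $j$ satisfies $\mathbb E_{w_0}M_j\le2B/(hK)$.

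Only the probes and candidate $j$ distinguish $w_0$ from $w_j$. By Lemma 16,
$$\mathrm{KL}(\mathbb P_{w_0},\mathbb P_{w_j})\le\frac{4B\nu^2+2Bh/K}{2\sigma^2}\le\frac18,$$
so the total variation distance is at most $1/4$. Markov's inequality gives $\mathbb P_{w_0}(M_j\ge T/2)\le4B/(hKT)\le1/4$. Hence $\mathbb P_{w_j}(M_j<T/2)\ge1/2$. Under $w_j$, every query other than candidate $j$ costs at least $h/2$, and the claim follows. ■

## Appendix D. Missing Proofs in Main Paper

### Proof of Lemma 5

For fixed $w$, the process
$$\exp\Big(\sum_{s<t}\Big[\frac{\Delta_s(w)\epsilon_s}{2\sigma^2}-\frac{\Delta_s(w)^2}{8\sigma^2}\Big]\Big)$$
is a nonnegative martingale. Apply Lemma 14 and a union bound. With probability at least $1-\delta/2$, for all $w$ and $t$,
$$L_t(w)-L_t(w^*)=\sum_{s<t}\big(\Delta_s(w)^2-2\Delta_s(w)\epsilon_s\big)\ge\frac12\sum_{s<t}\Delta_s(w)^2-4\sigma^2\iota.\tag{14}$$
Taking $w=\hat w_t$ proves part 2. A plausible $w$ has $L_t(w)\le L_t(w^*)+4\sigma^2\iota$. By (14), $\sum_{s<t}\Delta_s(w)^2\le16\sigma^2\iota\le\beta$, which is part 3.

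For part 1, the inequality $e^{-u}\le1-u/2$ on $[0,1]$ gives
$$\mathbb E\exp\Big(-\sum_{s\le n}\Delta_s(w)^2\Big)\le e^{-nD(w,w^*)^2/2}.$$
By Markov's inequality and a union bound, with probability at least $1-\delta/2$ every $w$ satisfies $nD(w,w^*)^2\le2\sum_{s\le n}\Delta_s(w)^2+2\iota$. For $w=\hat w_{n+1}$, (14) bounds the sum by $8\sigma^2\iota$. Hence $nD(\hat w_{n+1},w^*)^2\le\beta$. ■

### Proof of Theorem 6

Assume $S$ is nonempty. Its diameter is at most $r=2\sqrt m\rho$. Fix $\bar w\in S$, and set $g_x=\nabla f_x(\bar w)$ and $\Sigma=\mathbb E_{\mathcal U}\,g_xg_x^\top$. For $w,w'\in S$ and $v=w-w'$, two Taylor expansions at $\bar w$ give
$$|f_x(w)-f_x(w')-g_x^\top v|\le Cr^2.\tag{15}$$
Both $|f_x(w)-f_x(w')|$ and $|g_x^\top v|$ are at most $r$. Therefore
$$D(w,w')^2\le v^\top\Sigma v+2Cr^3.\tag{16}$$

We will choose a unit vector $e$ and set $z(w)=e^\top w$. In each cell, fix a point $w'$ and take
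$$a(s)=f_x(w')+(s-e^\top w')\,g_x^\top e.$$
This function is $1$-Lipschitz. By (15), for $w$ in the cell,
$$|f_x(w)-a(z(w))|\le\|v-(e^\top v)e\|+Cr^2.\tag{17}$$

*Case $m=1$.* For every $x$ we have $|f_x(w)-f_x(w')|\le\|w-w'\|$. By (6), equality holds for $\mathcal U$-almost every $x$. There are finitely many pairs, so some $f_x$ embeds $S$ isometrically in $\mathbb R$. Any three points of $S$ then attain equality in a triangle inequality, and so are collinear. Thus $S$ lies on a line. Let $e$ be its direction, and use one cell. The error in (17) is at most $4C\rho^2\le\eta_1$.

*Case $m\ge2$.* Add zero coordinates if needed, so that $d_w>m$. The ordered eigenvalues of $\Sigma$ satisfy $\lambda_i\le1/i$. Let $P$ project onto the first $m-1$ eigenvectors, let $e$ be the $m$-th, and let $Q$ project onto the rest. By (6) and (16),
$$\|Pv\|^2+(e^\top v)^2+\|Qv\|^2\le m\|Pv\|^2+(e^\top v)^2+\frac m{m+1}\|Qv\|^2+2mCr^3.$$
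The terms in $e^\top v$ cancel, leaving $\|Qv\|^2\le(m^2-1)\|Pv\|^2+2m(m+1)Cr^3$. Adding $\|Pv\|^2$ and taking square roots gives
$$\|v-(e^\top v)e\|\le m\|Pv\|+2m\sqrt{Cr^3}.\tag{18}$$

Put $\chi=\rho^{1/m}$. If $\chi\ge1/5$, use one cell. Otherwise take a maximal $(5\chi r/2)$-separated subset of $P(S)$, and group the points $w\in S$ by the member nearest to $Pw$. By Lemma 15, this gives at most $(1+4/(5\chi))^{m-1}\le\chi^{-(m-1)}$ cells. In both cases there are at most $\rho^{-1+1/m}$ cells, and $\|Pv\|\le5\chi r$ within each cell.

By (17) and (18), the error is at most
$$10m^{3/2}\rho^{1+1/m}+2^{5/2}\sqrt C\,m^{7/4}\rho^{3/2}+4Cm\rho^2.$$
Since $m\ge2$ and $\rho\le1$, we have $\rho^2\le\rho^{3/2}\le\rho^{1+1/m}$. Since $2^{5/2}\sqrt C\le3+3C$, the error is at most $\eta_m$. ■

### Proof of Theorem 8

Work on $\mathcal E$, so that $w^*\in\mathcal V$. Every $w\in\mathcal V$ has $D(w,w^*)\le2\rho<\tau$. Then (4) gives $\|w-w^*\|^2\le\kappa D(w,w^*)^2$. Hence $\mathrm{lev}(w^*)\le m$, and $w^*\in\mathcal V_t$ throughout Phase II.

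The sequence $\eta_j$ is increasing, so the selection rule gives $f^*-8\eta_m\le f_{x_t}(w_t)-8\eta_{\mathrm{lev}(w_t)}$. Therefore
$$f^*-f(x_t)\le8\eta_m+\big(\Delta_t(w_t)-8\eta_{\mathrm{lev}(w_t)}\big)_+.\tag{19}$$
Group the Phase II rounds by the level and cell of $w_t$. By Theorem 6 and Lemma 17, the last term of (19) sums to at most
$$\sum_{j\ge1}\rho^{-1+1/j}\,\frac{65\beta\log_2n}{104j^2\rho^{1+1/j}}=\frac58\,n\log_2n\sum_{j\ge1}\frac1{j^2}\le2n\log n.$$
The first term of (19) sums to at most $8T\eta_m$, and Phase I costs at most $n$. This proves (8). ■

### Proof of Theorem 10

Use the affine model (11) with $k=m-1$. By (9), there is $\zeta\in(0,1]$ with
$$(1+\zeta)\Big(\frac1{\kappa_0}+\frac{k-1}{\kappa}\Big)<1.$$
Give probe $1$ mass $(1+\zeta)/\kappa_0$, and each other probe mass $(1+\zeta)/\kappa$. For a small constant $c_0$, set
$$q=\lceil B^{\frac1{2m}}\rceil,\qquad h=c_0B^{-\frac{m+1}{2m}},\qquad \xi=h\sqrt{2/\zeta},\qquad \omega=\xi q\sqrt{k/\zeta}.$$
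All gradients are constant and have norm at most $1$. Since $K\le2^k\sqrt B$, both $|\mathcal W|=K+1$ and $d_w=k+K$ are at most $2^m\sqrt B$.

*Growth.* For distinct $i,j\ge1$, we have $2h^2=\zeta\xi^2\le\zeta\|u_i-u_j\|^2$. Hence
$$\|w_i-w_j\|^2=\|u_i-u_j\|^2+2h^2\le(1+\zeta)\|u_i-u_j\|^2\le\kappa D(w_i,w_j)^2.$$
For pairs that include $w_0$, use $h\le\xi q$ and $k\xi^2q^2=\zeta\omega^2\le\zeta(u_j^{(1)})^2$ to obtain
$$\|w_j-w_0\|^2\le(u_j^{(1)})^2+k\xi^2q^2\le(1+\zeta)(u_j^{(1)})^2\le\kappa_0D(w_j,w_0)^2.$$
This proves part 2.

*Regret.* Since $\xi q\le\omega$, the probes take values in $[0,\nu]$ with $\nu=2\omega$. Our choices give
$$\nu\le\frac{4c_0\sqrt{2k}}{\zeta\sqrt B},\qquad \frac{Bh}K\le c_0.$$
Choose $c_0$, depending only on $k,\zeta,\sigma$, so that $h\le1/2$, $\nu\le1/4$ and the second condition of (13) hold for all $B\ge1$. All values then lie in $[0,1]$, which completes part 1.

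The first condition of (13) is equivalent to $B\le(c_0T/16)^{\theta_m}$. It follows from $B\le cT^{\theta_m}$ with $c=c_0/16$. Lemma 19 now gives part 3. ■

### Proof of Theorem 11

*Lower bound for $\kappa>1$.* Apply Theorem 10 with $\kappa_0=\kappa$ and $B=cT^{\theta_m}$. For large $T$, we have $B\ge1$ and $|\mathcal W|\le T\le N$. Either the regret at $w_0$ exceeds $B$, or some parameter has regret at least $cTB^{-(m+1)/(2m)}\ge cT^{\theta_m}$.

*Lower bound for $\kappa=1$.* Let $\mathcal W=\{-h,h\}$ with $h=\sigma/(2\sqrt T)$, which is at most $1/2$ for large $T$. Use the two queries $\frac12+w$ and $\frac12-w$. Then $D(h,-h)=2h$, so (4) holds.

By Lemma 16, the two laws have total variation distance at most $1/2$. If $M$ counts the uses of the first query, the two expected regrets sum to
$$2h\big(T-\mathbb E_hM+\mathbb E_{-h}M\big)\ge hT.$$
One of them is therefore at least $\sigma\sqrt T/4$.

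*Upper bound.* We first replace $\mathcal W$ by a class of size polynomial in $T$. With $b_m$ from Lemma 18, set
$$\rho_0=\min\Big\{\frac\tau3,\ \frac{b_m}{2\sqrt m(1+C)}\Big\}.$$
Run Phase I with $\delta=1/T$ for $n_0=\lceil\beta/\rho_0^2\rceil=O(\log(NT))$ rounds. If $n_0\ge T$, the claimed bound is trivial.

Let $S=\{w\in\mathcal V:\mathrm{lev}(w)\le m\}$. As in the proof of Theorem 8, $w^*\in S$ with probability at least $1-1/T$. The failure event contributes at most $1$ to the expected regret, so condition on a history with $w^*\in S$.

The set $S$ satisfies (6) and has diameter at most $b_m/(1+C)$. Lemma 18 gives a $T^{-2}$-net $S'\subset S$ with $\log|S'|=O(\log T)$. Start Algorithm 1 afresh with class $S'$, horizon $T$, $\delta=1/T$ and $n=\lceil T^{\theta_m}\rceil$. Stop it when the total budget is spent, which can only lower its regret.

Every $w'\in S'$ satisfies Assumption 3 within $S'$, with condition number $m$. For large $T$, Theorem 8 bounds the expected regret of this run under $w'$ by $O(T^{\theta_m}\log T)$.

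Choose $w'\in S'$ within $T^{-2}$ of $w^*$. For any query sequence, the regrets under $w'$ and $w^*$ differ by at most $2/T$. By Lemma 16, the laws of the run differ by at most $T^{-3/2}/(2\sigma)$ in total variation. Regret lies in $[0,T]$, so the two expected regrets differ by $O(1)$. Adding $n_0$ proves (10). ■

### Proof of Theorem 13

Choose $\zeta\in(0,1)$ with $(1-\zeta)^3\kappa\ge2$, and use the curved model (12). We have $\|\nabla\psi\|\le1$ and $\|\nabla^2\psi\|_{\mathrm{op}}\le1/(\zeta h)$. The two terms of (12) depend on disjoint coordinates. Thus $\|\nabla f_A\|\le1$, and we may take $C=1/(\zeta h)$.

Put $h'=h(\sqrt{1+\zeta^2}-\zeta)\in[(1-\zeta)h,h]$. Then $f_A(w_j)=h\pm h'/\sqrt2$, with the plus sign exactly when $j\in A$. So we may take $\nu=2h$. For $i\ne j$, half of the sets $A$ separate $i$ from $j$. Hence
$$D(w_i,w_j)^2\ge(1-\zeta)h'^2\ge\frac{2h^2}\kappa=\frac{\|w_i-w_j\|^2}\kappa.$$

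Set $h=c_0T^{-1/3}$, $K=\lceil T^{1/3}\rceil$ and $B=hT/16$. Then $2B\nu^2+Bh/K\le c_0^3/2+c_0^2/16$. For small $c_0$, the template conditions and (13) hold. By Lemma 19, every algorithm has expected regret at least $B$ at some parameter. Since $K+1\le T$ for large $T$, the theorem holds with $c=\zeta c_0/16$. ■

## Appendix E. Discussion on the Bonus Term

In Phase II, the GO-UCB algorithm of Liu and Wang (2022) maximizes $f_x(\hat w_t)+s_t\|\nabla f_x(\hat w_t)\|$, up to a term that does not depend on $x$. Here $s_t$ is a scalar of order $t^{-1/2}$. When growth holds only under $\mathcal U$, this rule can fail in the familiar way that greedy algorithms do.

**Proposition 20** *Fix $\kappa>1$ and $\sigma>0$. For every $1\le n\le T$ and every sequence $(s_t)$, there is an affine model with $|\mathcal W|=2$, satisfying Assumptions 1–3, on which $n$ uniform queries followed by this rule have expected regret $\Omega(T^{2/3})$. The constant depends only on $\kappa$ and $\sigma$.*

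**Proof** Let $\mathcal W=\{(\pm h,0)\}$ with $h=\min\{1/2,\sigma/\sqrt n\}$, and let $w^*=(h,0)$. Use three queries, with values $\frac12+w^{(1)}$, $\frac12+w^{(2)}$ and $w^{(2)}$. The first has mass $1/\kappa$, and the others share the rest equally. The assumptions hold. Every gradient has norm $1$, so the rule is greedy.

Phase I costs $\Omega(n)$ because of the third query. With probability at least $1/\kappa$, it uses the first query at least once. Given that it does so $M\in[1,n]$ times, the wrong parameter has strictly higher likelihood with probability $\Phi(-h\sqrt M/\sigma)\ge\Phi(-1)$, where $\Phi$ is the standard normal distribution function.

On that event the rule selects the second query. This query has the same law under both parameters, so the MLE never changes. The expected regret is therefore $\Omega(n+(T-n)/\sqrt n)=\Omega(T^{2/3})$. ■
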